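# Distributed 1-Bit Reconstruction with Arbitrary Designs: The Computational Price of Heterogeneous Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed 1-bit compressive sensing, each node has its own unknown sign-flip probability and noise intensity. Least squares copes with this heterogeneity when the measurement vectors are Gaussian. We ask what can be computed without that assumption.

Our nodes are i.i.d. and share a signal direction in $\mathbb R^p$. Each takes $n$ measurements with an arbitrary design, subject to a margin $p^{-1/2}$, and its channel may depend on its design. The goal is to predict whether two bits of a node agree, with an arbitrarily small constant excess error. Statistically, $n=2$ always suffices. Computationally, the answer depends on the source of heterogeneity.

With sign flips alone, $n=3$ suffices in polynomial time and $n=2$ does not. With Gaussian noise alone, $n=O(\log^{15}p)$ suffices and $n=\Omega(\log\log p)$ is necessary. With both, and flip probabilities at most $1/2$, $n=O(p^{1/4}\log^8p)$ suffices and $n\ge(\log p)^{\Omega(1)}$ is necessary. The lower bounds hold for statistical query algorithms. Our algorithms visit each node once and exchange $O(p)$ numbers with it.

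## 1 Introduction

One-bit compressive sensing (CS) recovers the direction of a signal from signs of linear measurements (Boufounos and Baraniuk, 2008). Under Gaussian designs, ordinary least squares does so despite noise and sign flips (Huang et al., 2018). Chen and Zhu (2023) allowed the channel to vary across a sensor network. Li et al. (2025) also allowed the signals to vary, and proposed an invex relaxation of the resulting nonconvex objective. Their work raises a basic question: when can the nonconvexity caused by heterogeneous nodes be overcome efficiently?

Gaussian designs hide much of this question, because the channel then only rescales the population least squares solution. For general designs it changes the direction of that solution as well. The channel parameters become incidental parameters in the sense of Neyman and Scott (1948), and adding nodes does not help to estimate any one of them.

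Pooling the data does not resolve the difficulty. When flip probabilities are at most $1/2$, pooled measurements follow a halfspace with Massart noise. Efficient algorithms then guarantee an error close to the *largest* noise rate (Diakonikolas et al., 2019; Chen et al., 2020; Chandrasekaran et al., 2024). Statistical query (SQ) algorithms cannot improve on this (Diakonikolas and Kane, 2022; Nasser and Tiegel, 2022). A few poor sensors thus make the guarantee vacuous.

Pooling, however, forgets which bits passed through the same channel. We show that this information permits near-optimal error in polynomial time, and we bound the local sample size $n$ that is needed. The table assumes a common direction, margin $p^{-1/2}$, fixed accuracy and polynomially many nodes. Here $q$ is the probability that a bit is not flipped, and $\sigma$ is the Gaussian noise level.

| Unknown at each node | SQ-hard | Polynomial time |
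|---|---|---|
| $q\in[0,1]$, with $\sigma=0$ | $n=2$ | $n\ge3$ |
| $\sigma$, with $q=1$ | $n\le\frac1{10}\log\log p$ | $n\gtrsim\log^{15}p$ |
| $\sigma$ and $q\ge1/2$ | $n\le(\log p)^{o(1)}$ | $n\gtrsim p^{1/4}\log^8p$ |

Only the first row is tight. There are three contributions.

1. **Sign flips.** Three bits from one node yield an update that eliminates its flip probability exactly, on either side of $1/2$ (Theorem 3.1).
2. **Noise intensities.** A linear recursion eliminates the noise level up to exponentially small bias. This gives a proper estimator from polylogarithmically many bits per node (Theorem 3.2).
3. **Lower bounds.** No constant number of bits per node suffices for SQ algorithms when noise levels vary. They cannot appreciably beat a coin toss, even if 99% of the nodes are noiseless (Theorem 3.3).

Several ideas have earlier sources. Eliminating a nuisance parameter by comparisons within a unit is classical for panel data (Chamberlain, 1980; Manski, 1987). Its exact and approximate forms are studied by Bonhomme (2012) and Dhaene and Weidner (2023). Rescaling examples by their current margin comes from work on noisy perceptrons (Cohen, 1997; Chen et al., 2020; Chandrasekaran et al., 2024). Aliakbarpour et al. (2024) study the statistical question of how few samples per task allow distribution-free metalearning.

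Our lower bounds use the interpolation of parity from Daniely (2016), the monomial embeddings of the Massart lower bounds, and the pattern matrices of Sherstov (2011). The case $n=2$ is essentially the known Massart barrier. The new step is to realize a hard distribution of $n$ bits with only one noise level per node.

Section 2 constructs the estimators, Section 3 states the guarantees, and Section 4 concludes. The appendices contain the proofs.

## 2 Methodology development

### 2.1 Problem setup

Node $j=1,\dots,m$ has a design $X_j=(x_{1,j},\dots,x_{n,j})$ and observes

$$y_{i,j}=\xi_{i,j}\,\mathrm{sign}(x_{i,j}^{\top}\beta^*+\sigma_j\varepsilon_{i,j}),\qquad \|\beta^*\|=1 .$$

Given $(X_j,q_j,\sigma_j)$, the flips and errors are all independent, with $\Pr(\xi_{i,j}=1)=q_j$ and $\varepsilon_{i,j}\sim N(0,1)$. We set $\mathrm{sign}(0)=1$ and allow $\sigma_j\in[0,\infty]$, where $\infty$ means fair random bits. Node-specific magnitudes and reversals of the signal are absorbed by $\sigma_j$ and $q_j$.

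Dropping the node index, put

$$z_i=x_i^\top\beta^*,\qquad s_i=\mathrm{sign}(z_i),\qquad a=2q-1,\qquad \mu_i=E(y_i\mid X,q,\sigma)=a\,\mathrm{erf}\{z_i/(\sqrt2\sigma)\}.$$

When $q$ is unrestricted, $\beta^*$ and $-\beta^*$ cannot be distinguished. We therefore use a loss that, like the squared cosine, ignores a global sign. A *decoder* $\mathcal D$ receives the design of a fresh node and a uniformly random pair $I\ne I'$, and predicts $y_Iy_{I'}$. Let $\mathrm{err}(\mathcal D)$ be its error probability. The optimal prediction is $s_Is_{I'}$, with error $\mathrm{err}^*$, and the excess error is

$$\mathcal E(\mathcal D)=\mathrm{err}(\mathcal D)-\mathrm{err}^*=E\big[|\mu_I\mu_{I'}|\,1\{\mathcal D\ne s_Is_{I'}\}\big].$$

For a vector $w$ we also use

$$\mathcal R(w)=E\big[|\mu_I|\,1\{\mathrm{sign}(x_I^\top w)\ne s_I\}\big].$$

If $q\ge1/2$, this is the usual excess classification error. The decoder induced by $w$ has $\mathcal E\le2\mathcal R(w)$.

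### 2.2 Eliminating the flip probability

The server keeps a matrix $W$ as a surrogate for $\beta^*\beta^{*\top}$. A node picks distinct indices $r,i,i'$ uniformly and computes

$$v=x_r^\top Wx_i,\qquad v'=x_r^\top Wx_{i'},\qquad \mathcal D_W=\mathrm{sign}(v)\,\mathrm{sign}(v').$$

Let $\alpha=|v'|/(|v|+|v'|)$, with $\alpha=1/2$ if both vanish. The update is

$$g=1\{y_iy_{i'}\ne\mathcal D_W\}\;y_rx_r\{\alpha y_ix_i+(1-\alpha)y_{i'}x_{i'}\}^\top. \tag{2.1}$$

The weights make $g$ orthogonal to $W$. The third bit $y_r$ turns the factor $a$, whose sign is unknown, into $a^2$.

### 2.3 Eliminating the noise intensity

Under Gaussian noise, bits with different margins have different reliabilities, and comparing them creates a bias. We compare only measurements with nearly equal current margins and then correct the remaining bias.

Let $\gamma$ be the margin, $\epsilon\in(0,1/5]$ the accuracy, and $C_0$ a large absolute constant. Set

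$$L=\Big\lceil \frac{C_0}{\epsilon}\log\frac1{\gamma\epsilon}\Big\rceil,\qquad k=L^3,\qquad T=4L^2,\qquad h=10^{-5}L^{-11},\qquad \kappa=\frac{\epsilon\gamma}{100k^2}.$$

Given the server's vector $w$, a node proceeds as follows.

**Alignment and grouping.** Multiply each $(x_i,y_i)$ by $\mathrm{sign}(x_i^\top w)$, so that $v_i=x_i^\top w\ge0$. Divide the indices into classes:

- Class $0$ has $v_i<1$, and there $\lambda_i=1$.
- Class $c\ge1$ has $(1+h)^{c-1}\le v_i<(1+h)^c$, and there $\lambda_i=v_i/(1+h)^{c-1}$.

Put $\bar x_i=x_i/\lambda_i$. Cut each class into blocks of size $k$, with fewer than $k$ indices left over. Pick one of the $n$ indices uniformly. If it is left over, return $g=0$. Otherwise work inside its block, and let $S$ be the sum of the bits in that block.

**Majority update.** With $\Gamma_1(s)=\min\{1,e^{-\epsilon(s+\epsilon k)/2}\}$, put

$$g^{(1)}=\frac1k\sum_i\Gamma_1(S-y_i)\,y_i\bar x_i .$$

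**Debiased difference.** Define coefficients $c_t(\lambda)$ by

$$B_\lambda(\nu)=\mathrm{erf}(\lambda\,\mathrm{erf}^{-1}\nu)-\nu=\sum_{t\ge1}c_t(\lambda)\nu^t .$$

Draw distinct indices $i,i',r_1,\dots,r_T$ uniformly from the block. Keep $V_0=1$ and start from $V_1=\dots=V_L=0$. For $r=r_1,\dots,r_T$ in turn, update simultaneously

$$V_l\leftarrow y_rV_{l-1}-\sum_{t=1}^{L-l+1}c_t(\lambda_r)V_{l-1+t},\qquad 1\le l\le L. \tag{2.2}$$

Put $\hat\nu_i=y_i-\sum_{t\le L}c_t(\lambda_i)V_t$, and likewise for $i'$. This estimates the mean of the bit that $\bar x_i$ would have produced.

The series is singular at $\pm1$, so we damp blocks that are almost unanimous. Let $S'$ be the sum of the bits that were not drawn, and let

$$\Gamma_2(s)=\min\big\{1,\ e^{\{(1-\epsilon)k-|s|\}/(T+2)}\big\}.$$

The node returns

$$g=\tfrac12\big(g^{(1)}+g^{(2)}\big),\qquad g^{(2)}=\tfrac18\,\Gamma_2(S')(\hat\nu_i-\hat\nu_{i'})(\bar x_i-\bar x_{i'}). \tag{2.3}$$

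If $q\ge1/2$ is also unknown, we use the *plain variant*. It takes $h=\sqrt{\epsilon\kappa}$ and $g^{(2)}=\frac18(y_i-y_{i'})(\bar x_i-\bar x_{i'})$.

### 2.4 Distributed algorithm and implementation

**Algorithm 1.**

1. Start from $w_1=0$, a matrix for (2.1) and a vector for (2.3).
2. For $j=1,\dots,m$, node $j$ computes its update $g_j$ at $w_j$, and the server sets $w_{j+1}=w_j+g_j$.
3. Output $\hat w$, chosen uniformly from $w_1,\dots,w_m$.

For (2.1), the node sends $x_r$, receives $W^\top x_r$, and returns one vector. Each version therefore exchanges $O(p)$ numbers per node and uses polynomially many arithmetic operations.

## 3 Theoretical guarantees

We impose two conditions.

- **(C1)** The triples $(X_j,q_j,\sigma_j)$ are i.i.d. from an unknown law. Dependence within a triple is unrestricted.
- **(C2)** Almost surely, $\|x_i\|\le1$ and $|x_i^\top\beta^*|\ge\gamma$ for all $i$.

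We call such a law, together with $\beta^*$, a *network*. The value $\gamma=p^{-1/2}$ is the typical margin of a normalized Gaussian vector.

**Proposition 3.1 (Statistical benchmark).** *Under (C1) and (C2), for every $n\ge2$ and arbitrary channels, exhaustive search attains $E\,\mathcal E=O[\{p\log(5/\gamma)/m\}^{1/2}]$.*

Any need for a larger $n$ is therefore computational.

### 3.1 Nonasymptotic error bounds

**Theorem 3.1 (Heterogeneous sign flips).** *Assume (C1), (C2), $\sigma=0$ and $n\ge3$, with $q\in[0,1]$ arbitrary. Algorithm 1 with update (2.1) satisfies*

$$E\,\mathcal E(\mathcal D_{\hat w})\le\gamma^{-2}\sqrt{3/m}.$$

*If $q\ge1/2$, the factors $x_r$ and $y_r$ can be omitted. Then $n=2$ suffices, and the bound is $\gamma^{-1}\sqrt{3/m}$.*

The flip probabilities need not be bounded away from $1/2$.

**Theorem 3.2 (Heterogeneous noise intensities).** *Assume (C1) and (C2), and run Algorithm 1 on $m=\lceil3/(\epsilon\kappa)^2\rceil=O(\gamma^{-2}L^{16})$ nodes. Then $E\,\mathcal R(\hat w)\le6\epsilon$ in each of the following cases.*

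*(a) $q=1$, $\sigma$ is arbitrary, $n\ge3\cdot10^5L^{15}$, and update (2.3) is used.*

*(b) $q\ge1/2$, $\sigma$ is arbitrary, $n\ge30\gamma^{-1/2}L^8$, and the plain variant is used.*

In part (a) the local sample size is polylogarithmic in $1/\gamma$. A node learning a margin halfspace alone can need order $\gamma^{-2}$ measurements. We have not optimized the exponents.

### 3.2 Computational lower bounds

An SQ algorithm (Kearns, 1998) adaptively chooses functions $\psi(X,y)\in[-1,1]$ of the *entire data of a node*. It receives each mean up to an additive tolerance, and its computation is unrestricted. This models a server that works with averages of bounded local messages. Algorithm 1 has an SQ implementation with polynomially many queries and inverse polynomial tolerance (Appendix A).

**Theorem 3.3.** *Fix $C\ge1$ and $\epsilon\in(0,1/4)$. There are $c>0$ and $p_0$ such that the following holds for $p\ge p_0$ and $\gamma=p^{-1/2}$. Consider any of these settings:*

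*(a) $\sigma=0$, $q\in[0,1]$ and $n=2$;*

*(b) $q=1$, $\sigma\in[0,\infty]$ and $2\le n\le\frac1{10}\log\log p$;*

*(c) $q>1/2$, $\sigma\in[0,\infty]$ and $2\le n\le(\log p)^c$.*

*For every SQ algorithm making at most $p^C$ queries of tolerance $p^{-C}$, there are a network in that setting with $\mathrm{err}^*\le\epsilon$ and valid answers such that the output has error at least $1/2-\epsilon$ with probability at least $0.99$.*

*In (b) and (c), a node of this network has $(q,\sigma)=(1,0)$ with probability at least $1-\epsilon$.*

The theorem allows arbitrary decoders. It thus covers any convex or invex reformulation, in any lifted space of polynomial dimension, that is solved through such queries. All nodes share one direction, so no assumption of similarity between their signals removes the obstruction.

## 4 Conclusions

Sign flips and additive noise play interchangeable roles for least squares under Gaussian designs. Under arbitrary designs with a margin, they have different computational costs. Three bits per node eliminate an unknown flip probability. An unknown Gaussian noise level requires an unbounded number of bits in the SQ model, yet polylogarithmically many suffice.

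The gaps in the last two rows of the table remain open. Our hard networks use dependent measurement vectors within a node, and we do not know whether they can be made conditionally i.i.d. Our upper bounds assume a common direction and a margin.

## Appendix A. Proofs of Proposition 3.1 and Theorem 3.1

**Proof of Proposition 3.1.** The unit sphere has a $\gamma/2$-net of size at most $(5/\gamma)^p$. By (C2), one of its points has the same signs as $\beta^*$ almost surely. Minimize the empirical pair error over the net. Hoeffding's inequality over the independent nodes and a union bound give the claim. ∎

The next lemma is the perceptron argument of Novikoff (1962).

**Lemma A.1.** *Let $\|\theta\|=1$. Suppose that $\|g_j\|\le1$, $\langle g_j,w_j\rangle\le1$ and*

$$E(\langle g_j,\theta\rangle\mid w_j)\ge\kappa_0\{\ell(w_j)-\epsilon_0\}$$

*for a loss $\ell$ and $\kappa_0>0$. Then $E\,\ell(\hat w)\le\epsilon_0+\kappa_0^{-1}\sqrt{3/m}$.*

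*Proof.* Each step increases $\|w\|^2$ by at most $3$. Hence $\sum_j\langle g_j,\theta\rangle\le\|w_{m+1}\|\le\sqrt{3m}$. Take expectations. ∎

For an SQ implementation, replace each update by its mean, queried coordinatewise to tolerance $1/(pm)$. The Euclidean error is at most $1/m$ per step, so only the constant in the lemma changes.

**Proof of Theorem 3.1.** We use the Frobenius inner product. Clearly $\|g\|\le1$. When an update occurs, $y_i\,\mathrm{sign}(v)=-y_{i'}\,\mathrm{sign}(v')$. Since $\alpha|v|=(1-\alpha)|v'|$, we get $\langle g,W\rangle=0$.

Condition on $X$, $q$ and the indices. Then

$$E\big[y_i1\{y_iy_{i'}\ne\mathcal D_W\}\big]=\tfrac12E(y_i-y_{i'}\mathcal D_W)=a\,s_i\,1\{\mathcal D_W\ne s_is_{i'}\},$$

and the same holds for $i'$. The bit $y_r$ is independent of these and has mean $as_r$. Therefore

$$E\langle g,\beta^*\beta^{*\top}\rangle=a^2|z_r|\{\alpha|z_i|+(1-\alpha)|z_{i'}|\}\,1\{\mathcal D_W\ne s_is_{i'}\}.$$

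The average of this expression is at least $\gamma^2\mathcal E(\mathcal D_W)$, and Lemma A.1 applies.

If $a\ge0$, omit $x_r,y_r$ and take $\theta=\beta^*$. The factor $a^2|z_r|$ becomes $a\ge a^2$, and we may take $\kappa_0=\gamma$. ∎

## Appendix B. Proof of Theorem 3.2

Call a quantity *negligible* if it is $O(L^4e^{-\epsilon L/24})$ with an absolute constant. For $C_0$ large, every negligible quantity below is at most $\epsilon\kappa$. Moreover,

$$\log m\le\epsilon L,\qquad m\,e^{1-\epsilon^2k/4}\le1 .$$

Condition on $w$, the node's design and channel, and the chosen block. The quantities $z_i$ and $\mu_i$ now refer to the aligned measurements. Put $\zeta_i=z_i/\lambda_i$. In part (a), also put $\nu_i=\mathrm{erf}\{\zeta_i/(\sqrt2\sigma)\}$. Then

$$\mu_i=\nu_i+B_{\lambda_i}(\nu_i),$$

where $B_\lambda(\pm1)=0$, and $\nu_i$ is a nondecreasing function of $\zeta_i$. Let $\Delta_\nu$ and $\Delta_\zeta$ be the ranges, maximum minus minimum, over the block.

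### B.1 The bias correction

**Lemma B.1.** *For $1\le\lambda\le1+h$, the series for $B_\lambda$ converges on the open unit disc, and $|c_t(\lambda)|\le3h(t+1)^3$. On $(-1,1)$,*

$$|B_\lambda|\le h,\qquad |B_\lambda'(\nu)|\le\frac{3h}{1-|\nu|},\qquad 0\le1+B'_\lambda\le2 .$$

*Proof.* The function $U=\mathrm{erf}^{-1}$ satisfies $U'=\frac{\sqrt\pi}2e^{U^2}$ and $U(0)=0$, so its Taylor coefficients are nonnegative. It is real analytic on $[0,1)$. By Pringsheim's theorem its series converges on the unit disc.

Since $1-\mathrm{erf}(t)\le e^{-t^2}$ for $t\ge0$, every complex $\nu$ with $|\nu|\le\varrho<1$ satisfies

$$e^{|U(\nu)|^2}\le e^{U(\varrho)^2}\le(1-\varrho)^{-1}.$$

Consequently

$$|B_\lambda(\nu)|\le\tfrac2{\sqrt\pi}\,h\,|U|\,e^{\lambda^2|U|^2}\le h(1-\varrho)^{-3}.$$

Cauchy's estimate with $\varrho=t/(t+1)$ bounds $c_t$.

For real arguments, $|t\,\mathrm{erf}'(t)|\le1$ gives $|B_\lambda|\le h$. Finally, $1+B'_\lambda=\lambda e^{-(\lambda^2-1)U^2}$, so $-3hU^2\le B_\lambda'\le h$. The remaining claims follow. ∎

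**Lemma B.2.** *In part (a), $|\hat\nu_i|\le2$ always. Suppose that $[\min\nu_i,\max\nu_i]$ contains a point $\nu$ with $|\nu|\le1-\epsilon/2$. Then, for every choice of the drawn indices,*

$$|E\hat\nu_i-\nu_i|\le600hL^5\Delta_\nu+\text{negligible}.$$

*Proof.* By Lemma B.1, $\sum_{t\le L}|c_t|\le\vartheta:=24hL^4$. On $\mathbb R^L$ use the norm

$$\|u\|_*=\max_l(1+1/L)^{-l}|u_l|,\qquad \|u\|_*\le\|u\|_\infty\le3\|u\|_* .$$

For $|b|\le1$ and $u_0=0$, the linear map

$$u\mapsto\Big(bu_{l-1}-\sum_{t\le L-l+1}c_tu_{l-1+t}\Big)_{1\le l\le L}$$

has norm at most $L/(L+1)+3\vartheta\le1-1/(4L)$.

Recursion (2.2) is this map with $b=y_r$, plus a forcing term of norm at most $1$. Thus $\|V\|_\infty\le12L$ and $|\hat\nu_i|\le1+12L\vartheta\le2$.

Now let $u_l=EV_l-\nu^l$. Each new bit is independent of the current $V$. Hence $u$ evolves by the same map with $b=\mu_r$, plus the forcing term

$$\{\mu_r-\nu-B_{\lambda_r}(\nu)\}\nu^{l-1}+\sum_{t>L-l+1}c_t(\lambda_r)\nu^{l-1+t}.$$

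Its absolute value is at most $2\Delta_\nu+\delta_0$, where $\delta_0=\sum_{s>L}3h(s+1)^3(1-\epsilon/2)^s$ is negligible. Initially $\|u\|_*\le1$. After $T=4L^2$ steps,

$$\|u\|_\infty\le3e^{-L}+12L(2\Delta_\nu+\delta_0).$$

Next we claim that $|B_{\lambda_i}(\nu_i)-B_{\lambda_i}(\nu)|\le12h\Delta_\nu/\epsilon$. If $|\nu_i-\nu|\ge\epsilon/4$, this follows from $|B_\lambda|\le h$. Otherwise it follows from the derivative bound. Altogether,

$$|E\hat\nu_i-\nu_i|\le12h\Delta_\nu/\epsilon+\delta_0+\vartheta\|u\|_\infty .$$

Since $1/\epsilon\le L$, the lemma follows. ∎

### B.2 Growth of the iterates

In both parts, $\|g^{(1)}\|\le1$ and $\|g^{(2)}\|\le1$, so $\|w\|\le m$. In class $0$, both inner products with $w$ are at most $1$.

In any other class, $\bar x_i^\top w$ has a common value in $[1,m]$. Then $\langle g^{(2)},w\rangle=0$. If the block has $k_+$ positive and $k_-$ negative bits, $\langle g^{(1)},w\rangle$ is that common value times

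$$\{k_+\Gamma_1(S-1)-k_-\Gamma_1(S+1)\}/k .$$

If $S\le-\epsilon k/2$, then $k_-\ge e^\epsilon k_+$ and $\Gamma_1(S-1)\le e^\epsilon\Gamma_1(S+1)$, so this factor is nonpositive. Otherwise it is at most $e^{1-\epsilon^2k/4}\le1/m$. Hence $\langle g,w\rangle\le1$ always.

### B.3 Progress toward the signal

Let $\bar\mu$ be the block average of $\mu_i$. Call the block *bad* if the average of $\max(-\mu_i,0)$ exceeds $3\epsilon$. Call it *mixed* if it is bad and $\bar\mu>-2\epsilon$.

A mixed block contains an index with $\mu_i<-3\epsilon$ and an index with $\mu_i>0$. Their values of $\zeta$ differ by at least $\gamma$. It also satisfies $|\bar\mu|\le1-3\epsilon$.

**Majority update.** The bit $y_i$ is independent of $S-y_i$, and $\mu_i\zeta_i\ge0$. Thus

$$E\langle g^{(1)},\beta^*\rangle=\frac1k\sum_i\mu_i\zeta_i\,E\Gamma_1(S-y_i)\ge0 .$$

If $\bar\mu\le-2\epsilon$, Hoeffding's inequality gives $E\Gamma_1(S-y_i)\ge1/2$. The expression is then at least $\epsilon\gamma/2\ge2\kappa$.

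**Difference update.** We claim that

$$E\langle g^{(2)},\beta^*\rangle\ge2\kappa\,1\{\text{mixed}\}-\epsilon\kappa. \tag{B.1}$$

*Part (a).* Put $\bar\Gamma=E\Gamma_2(S)$. Since $|S-S'|\le T+2$, every choice of indices gives

$$\bar\Gamma/e\le E\Gamma_2(S')\le e\bar\Gamma .$$

Suppose first that the point $\nu$ of Lemma B.2 does not exist. Then all $\mu_i$ have the same sign and modulus above $1-\epsilon/2$, so the block is not mixed. By Hoeffding's inequality,

$$\bar\Gamma\le e^{-\epsilon^2k/32}+e^{-\epsilon k/(4T+8)}.$$

This is negligible, and (B.1) follows from $\|g^{(2)}\|\le\Gamma_2(S')$.

Suppose now that $\nu$ exists. Given the indices, $S'$ is independent of $(\hat\nu_i,\hat\nu_{i'})$. Every product $(\nu_i-\nu_{i'})(\zeta_i-\zeta_{i'})$ is nonnegative, and it equals $\Delta_\nu\Delta_\zeta$ with probability at least $k^{-2}$. Lemma B.2 gives

$$
\begin{aligned}
E\langle g^{(2)},\beta^*\rangle
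&\ge\frac{\bar\Gamma\Delta_\nu\Delta_\zeta}8\Big(\frac1{ek^2}-1200e\,hL^5\Big)-\text{negligible}\\
&\ge\frac{\bar\Gamma\Delta_\nu\Delta_\zeta}{25k^2}-\epsilon\kappa .
\end{aligned}
$$

In a mixed block, $\Delta_\zeta\ge\gamma$, and $\Delta_\nu\ge\epsilon$ because $|\nu_i|\ge|\mu_i|/2$. Also $\bar\Gamma\ge1/2$ by Hoeffding's inequality. This proves (B.1).

*Part (b).* The expectation is the average over pairs of $(\mu_i-\mu_{i'})(\zeta_i-\zeta_{i'})/8$. A product can be negative only if division by the $\lambda$'s reverses the order of $z_i$ and $z_{i'}$. In that case $z_i,z_{i'},\zeta_i,\zeta_{i'}$ have one sign and lie within a factor $1+h$ of each other. Both differences are then at most $h$ in modulus, so the product is at least $-h^2=-\epsilon\kappa$. A mixed block has a pair whose product is at least $3\epsilon\gamma$. Again (B.1) follows.

**Conclusion.** Combining the two updates,

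$$E\langle g,\beta^*\rangle\ge\kappa\big(1\{\text{bad}\}-\epsilon\big).$$

There are at most $2+2h^{-1}\log m\le3\epsilon L/h$ classes. In both parts $n\ge3Lk/h$, so at most $\epsilon n$ indices are left over. The loss of an aligned index is $\max(-\mu_i,0)$. Therefore

$$\mathcal R(w)\le4\epsilon+\Pr(\text{a bad block is chosen}).$$

Lemma A.1 applies with $\kappa_0=\kappa$ and $\epsilon_0=5\epsilon$, and gives $E\,\mathcal R(\hat w)\le6\epsilon$. ∎

## Appendix C. Proof of Theorem 3.3

Auxiliary notation is local to this appendix. For $A\subseteq\{1,\dots,n\}$ write $y_A=\prod_{i\in A}y_i$.

On most nodes, the bits will be noiseless parities of hidden strings. On typical strings, these parities agree with a polynomial of low degree, and hence with a linear function of monomials. On atypical strings we choose the noise level so as to cancel the correlations of low degree.

### C.1 Mixtures over the noise level

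The following lemma says that mixing over a single noise level can adjust many joint moments independently.

**Lemma C.1.** *Let $n\ge2$ and $1\le l\le n$. Let $M$ be the number of sets $A$ with $|A|\le l$, and put $\delta=e^{-5M^9}$. There are $b\in[1,\sqrt2]^n$ and $r_1,\dots,r_M>0$ with the following property.*

*If $\|\bar z-b\|_\infty\le\delta$, $|e_A|\le\delta$ and $e_\emptyset=0$, then some probability vector $\pi$ satisfies*

$$\sum_s\pi_s\prod_{i\in A}\mathrm{erf}(r_s\bar z_i)=\frac1M\sum_s\prod_{i\in A}\mathrm{erf}(r_sb_i)+e_A\qquad(|A|\le l).$$

*Proof.* Note that $M\ge n+1\ge3$. Draw the $b_i^2$ independently and uniformly from $[1,2]$. Two given sums $\Sigma_A=\sum_{i\in A}b_i^2$ are within $M^{-2}$ with probability at most $2M^{-2}$. By a union bound, some choice separates all $M$ sums by $M^{-2}$. Fix it, and put $r_s^2=sM^6$.

For $t\ge1$ we have $e^{-t^2}/(4t)\le1-\mathrm{erf}(t)\le e^{-t^2}$. Hence

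$$\mathsf H_{A,s}:=\prod_{i\in A}\{1-\mathrm{erf}(r_sb_i)\}=\exp(-sM^6\Sigma_A-E_{A,s}),\qquad 0\le E_{A,s}\le2M^2 .$$

In the expansion of $\det\mathsf H$, consider the term that pairs increasing $\Sigma_A$ with decreasing $s$. By the rearrangement inequality and the separation, every other term is at most $e^{-M^4+2M^3}\le1/(2\cdot M!)$ times as large. Thus

$$|\det\mathsf H|\ge\tfrac12e^{-2M^9-2M^3}\ge e^{-3M^9}.$$

Let $\mathsf U(z)_{A,s}=\prod_{i\in A}\mathrm{erf}(r_sz_i)$. Expanding the products gives $\mathsf H=\mathsf T\,\mathsf U(b)$, where $\mathsf T$ has entries in $\{0,\pm1\}$. In the $\ell_\infty$ operator norm, Cramer's rule gives $\|\mathsf U(b)^{-1}\|\le e^{4M^9}$.

Also $\|\mathsf U(\bar z)-\mathsf U(b)\|\le2M^6\delta$, so $\|\mathsf U(\bar z)^{-1}\|\le2e^{4M^9}$. The solution $\pi$ of the linear system is therefore within

$$2e^{4M^9}(2M^6+1)\delta\le1/M$$

of the uniform vector in every coordinate. It is nonnegative, and the equation for $A=\emptyset$ says that it sums to one. ∎

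### C.2 Polynomials on a hidden string

Fix $k$ with $\eta=2^{-k}\le\epsilon/4$. For an integer constant $J$, put

$$d=4\Big\lfloor\frac{\log p}{144k\log(eJ)}\Big\rfloor,\qquad K=Jd,\qquad Q=\sum_{i\le2d}\binom{2K}i,\qquad \tau=e^{-d/(9J)}.$$

Since $J/\log J\to\infty$, we can choose $J=J(C,\epsilon)$ so that $2^{-K/4}\le p^{-2C-2}$ for large $p$. We have $2^d\le Q\le(eJ)^{2d}$, and hence $Q^{18k}\le p$. Throughout, $n\le\log p$ and $p$ is large.

For a uniform string in $\{\pm1\}^K$, let $t$ be its sum and $\chi$ its product. Put $j=(d-t)/2$. Call the string *central* if $j\in\{0,\dots,d-1\}$. A noncentral string has $|t|\ge d$, which occurs with probability at most $2e^{-d/(2J)}$. For all strings and $i\le d$, we have $|\binom ji|\le\binom{2K}i\le Q$.

We use three polynomials in the string.

1. The polynomial $F=\binom jd^2$ has degree at most $2d$. It vanishes on central strings and lies in $[1,Q^2]$ on the others.

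2. Any $\pm1$-valued function of $t$ agrees on central strings with some $f$ of degree below $d$ and $|f|\le Q^2$. Indeed, Newton interpolation gives $f=\sum_{i<d}\alpha_i\binom ji$ with $|\alpha_i|\le2^i$.

3. Let $r=\lceil\log_2(4n/\epsilon)\rceil$ and $\rho=\Pr\{\mathrm{Bin}(K/4,\,t^2/K^2)<r\}$. Then $\rho\in[0,1]$ has degree at most $K/2$.

Since $Et^{2r}\le2^rr!K^r$,

$$E(1-\rho)\le\binom{K/4}rK^{-2r}Et^{2r}\le2^{-r}\le\frac{\epsilon}{4n}.$$

Also $\rho\le2^rE\,2^{-\mathrm{Bin}}\le2^re^{-t^2/(8K)}$. Hence $\rho\le\tau$ on noncentral strings.

Call a function of several strings *high* if all its Fourier coefficients of degree below $K/2$ vanish. The function $\phi=\rho\chi$ is high. Sums of high functions are high, and so is the product of a high function with any function of other strings.

### C.3 The networks for (b) and (c)

For (b), set $l=n$ and $a_0=1$. For (c), set $l=\min(n,4J^2)$, $a_0=\sqrt\tau$ and $c=1/(80J^2)$. In both cases $M\le(\log p)^{1/10}$. Since $1/Q$ and $\tau$ are $p^{-\Omega(1)}$,

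$$\max(1/Q,\ \sqrt\tau/\eta)\le\delta. \tag{C.1}$$

**Margins.** Draw $n$ *row strings* and $k$ *gate strings*, independently and uniformly. Subscripts indicate the string on which a function is evaluated. Let $f$ interpolate $\chi$, and define

$$H=\sum_{\text{all strings}}F+\prod_{\text{gates}}\Big(\frac{1+f}2\Big)^2,\qquad \tilde z_i=f_i+Q^3b_iH .$$

Let $G=\prod_{\text{gates}}(1+\chi)/2$. Then $G\in\{0,1\}$ has mean $\eta$, and $G-\eta$ is high. Let $\mathcal C$ be the event that all row strings are central. Let $O$ be the indicator that all gate strings are central and $G=0$.

There are two kinds of node.

- On $\mathcal C\cap\{O=1\}$, we have $H=0$ and $\tilde z_i=\chi_i$.
- Elsewhere $H\ge1$, and $\bar z=\tilde z/(Q^3H)$ satisfies $\|\bar z-b\|_\infty\le1/Q$.

In either case $|\tilde z_i|\ge1$.

**Design and signal.** For each hidden bit, the node is given two uniform bits. A secret $\theta$, common to all nodes, specifies which of the two is the hidden bit. Each string thus has $2K$ observed bits. Let $\Omega$ denote all observed bits of a node.

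Let $\Psi_i$ list the $Q$ monomials of degree at most $2d$ in the observed bits of row string $i$. Let $\Psi$ list the monomials that involve at most $k$ strings and have degree at most $2d$ in each. Since $n+k\le Q$, there are at most $Q^{2k}$ of these. Set

$$\tilde x_i=(0,\dots,0,\Psi_i,0,\dots,0,\ b_i\Psi),$$

with $\Psi_i$ in the $i$th of $n$ slots. This vector depends on $\Omega$ but not on $\theta$.

Let $\tilde\beta$ stack the Fourier coefficient vectors of $f_1,\dots,f_n,Q^3H$, viewed as functions of $\Omega$. Then $\tilde x_i^\top\tilde\beta=\tilde z_i$. We have $\|\tilde x_i\|\le2Q^k$ and $H\le2Q^{4k}$. Parseval's identity gives $\|\tilde\beta\|\le3Q^{4k+3}$.

Put $x_i=\tilde x_i/(2Q^k)$ and $\beta^*=\tilde\beta/\|\tilde\beta\|$, padded with zeros to dimension $p$. The margin is at least $Q^{-9k}\ge p^{-1/2}$, so (C2) holds.

**Target moments.** For $A\ne\emptyset$, put

$$m_A^0=\frac{a_0^{|A|}}M\sum_s\prod_{i\in A}\mathrm{erf}(r_sb_i).$$

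These are the moments of a mixture of product laws. Under the *null law* $P_0$, the bits are independent of $\Omega$. They follow this mixture with probability $\eta$ and are uniform otherwise, so their moments are $\eta m_A^0$.

Let $B=G$ on $\mathcal C$ and $B=\eta$ off $\mathcal C$. Superscripts $\mathrm c$ and $\mathrm o$ denote multiplication by the indicator that a string is central or noncentral, respectively. Our target for $E(y_A\mid\Omega)$ is

$$m_A=Bm_A^0+O\prod_{i\notin A}\rho_i^{\mathrm c}\,\Big\{\prod_{i\in A}\phi_i^{\mathrm c}-\prod_{i\in A}(-\phi_i^{\mathrm o})\Big\}. \tag{C.2}$$

We check that $m_A-\eta m_A^0$ is high. First, $B-\eta=1_{\mathcal C}(G-\eta)$ is high. Second, substitute $\phi_i^{\mathrm c}=\phi_i-\phi_i^{\mathrm o}$ in the braces and expand. Every surviving term is some $\phi_i$ times a function of other strings.

**Channels.** On $\mathcal C\cap\{O=1\}$, formula (C.2) reads $m_A=R\prod_{i\in A}\chi_i$, where $R=\prod_i\rho_i$. Take $q=1$, and let $\sigma=0$ with probability $R$ and $\sigma=\infty$ otherwise. This realizes the target exactly.

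Elsewhere, $m_A=Bm_A^0+e'_A$, where $|e_A'|\le\tau^{|A|}$ and $e'_A=0$ on $\mathcal C$. If $B=0$, take $q=1$ and $\sigma=\infty$. Otherwise $B\ge\eta$, and by (C.1), Lemma C.1 applies to $\bar z$ with

$$e_A=e'_A/(Ba_0^{|A|}).$$

With probability $1-B$, take $q=1$ and $\sigma=\infty$. With probability $B\pi_s$, take $q=(1+a_0)/2$ and the value of $\sigma$ for which $z_i/(\sqrt2\sigma)=r_s\bar z_i$ for all $i$.

This realizes $m_A$ exactly for $|A|\le l$. Larger sets occur only in (c), with $l=4J^2$. For them,

$$|E(y_A\mid\Omega)-m_A|\le3\tau^{l/2}\le3\cdot2^{-K/4}. \tag{C.3}$$

In all cases $|m_A-\eta m_A^0|\le2$. A node fails to be noiseless with probability at most

$$\eta+2(n+k)e^{-d/(2J)}+nE(1-\rho)\le\epsilon .$$

In particular, $\mathrm{err}^*\le\epsilon$.

### C.4 The networks for (a)

Use one hidden string, and put $m_{12}=\eta+(1-\eta)\phi$. This is positive on noncentral strings because $\tau<\eta$. Let $f$ interpolate $\mathrm{sign}(m_{12})$, and take

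$$\tilde z_1=1,\qquad \tilde z_2=f+Q^3F .$$

Then $|\tilde z_2|\ge1$, and $\tilde z_2$ has the sign of $m_{12}$. Use $\tilde x_1=(1,0)$ and $\tilde x_2=(0,\Psi_1)$, normalized as before.

Set $\sigma=0$ and $2q-1=\pm|m_{12}|^{1/2}$ with a fair random sign. Then $E(y_i\mid\Omega)=0$ and $E(y_1y_2\mid\Omega)=m_{12}$. Moreover,

$$\mathrm{err}^*=E(1-|m_{12}|)/2\le\epsilon .$$

Under $P_0$, let the bits be independent of $\Omega$. They equal one fair bit with probability $\eta$ and are uniform otherwise. The conditional moments again differ from those of $P_0$ by high functions bounded by $2$.

### C.5 Indistinguishability

Draw $\theta$ uniformly, and write $\Omega_\theta$ for the hidden bits. For a set $Z$ of hidden positions, let $\theta(Z)$ be the corresponding set of observed positions.

Let $u$ be high with $|u|\le2$, and let $|\varphi(\Omega)|\le1$. By the Cauchy–Schwarz inequality and Parseval's identity,

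$$
E_\theta\{E_\Omega\,\varphi(\Omega)u(\Omega_\theta)\}^2
\le4\sum_{|Z|\ge K/2}E_\theta\,\hat\varphi(\theta(Z))^2
\le4\cdot2^{-K/2}.
$$

The last step holds because a given set of observed positions equals $\theta(Z)$ for at most one $Z$, and then with probability $2^{-|Z|}$.

Let $P_\theta$ be the law of a node's data. Expand a query as $\psi=\sum_A\psi_A(\Omega)y_A$, where $|\psi_A|\le1$. The preceding bound and (C.3) give

$$E_\theta|E_{P_\theta}\psi-E_{P_0}\psi|\le5\cdot2^n2^{-K/4}\le5p^{-2C-1}.$$

Fix the algorithm's random seed and answer each query with its mean under $P_0$. The resulting queries and output $\mathcal D$ do not depend on $\theta$. Regard the error of $\mathcal D$ as one more query. By Markov's inequality and a union bound, all these answers are within $p^{-C}$ of their means under $P_\theta$, except with probability $10/p$.

Under $P_0$, the bits are uniform and independent of the design with probability $1-\eta$. Every decoder thus has error at least $(1-\eta)/2$ there. With probability at least $1-10/p$, the answers are valid for $P_\theta$ and

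$$\mathrm{err}(\mathcal D)\ge(1-\eta)/2-p^{-C}\ge1/2-\epsilon .$$

Let the oracle return the null mean whenever it is valid, and the true mean otherwise. Averaging over the seed gives a fixed $\theta$ for which the conclusion holds with probability at least $0.99$. ∎
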